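# Rigidity with signed constraints only: when normalized signed volumes determine a formation shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the normalized signed volumes of hybrid distance-angle rigidity theory can fix a formation shape without any distance or angle constraint. We consider formations in $\mathbb R^d$, $d\ge3$, made of nondegenerate simplices connected through common facets, with a signed constraint at every corner. A single simplex is determined up to translation, rotation and scaling if and only if it is orthocentric. A generic formation is determined once it has $n\ge d(d+1)/2$ agents, and this threshold is exact for every Henneberg complex. For a generic strip of at least that size, a subset of the constraints suffices: one more than the number of shape parameters, or $3n-6$ in $\mathbb R^3$. Without genericity, the corner constraints of a Henneberg formation in $\mathbb R^3$ allow at most eight shapes, whatever $n$ is, unless it belongs to an explicit family of flexible formations. We then obtain a gradient controller that converges exponentially, from small initial errors, to any infinitesimally rigid and globally unique target shape.

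## I. Introduction

Rigidity theories for multi-agent formations differ in the quantity that they prescribe. There are theories for distances [2], bearings [3], and unsigned and signed planar angles [4], [5], [6]. Each asks which sets of values fix a shape locally, and which fix it globally.

Distances and unsigned angles cannot detect a reflection. Kwon, Sun, Anderson and Ahn [1] therefore supplement them with a signed constraint, the determinant of the unit vectors from one agent to $d$ neighbors. This is a sine in the plane and a *normalized signed volume* in space. Its absolute value is known in geometry as the polar sine [7]. Their signed Henneberg construction in $\mathbb R^3$ uses $3n-7$ angles and $n-3$ signed volumes. The angles describe the shape and the signed volumes select among its copies.

Several works are close to ours. Liu and de Queiroz [8] discuss unnormalized signed volumes together with distances. Unnormalized volumes alone lead to volume rigidity [9], [10], which cannot detect volume-preserving affine maps. Wan [11] shows that $3n-7$ signed dihedral angles, each given by its sine and cosine, determine a nondegenerate formation built by attaching tetrahedra. The constructions in [1] and [11] fix a first tetrahedron and then locate one agent at a time.

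In this paper, we ask: *do the signed constraints of [1] determine the shape by themselves?* To our knowledge, this has not been studied. For a planar triangle the law of sines says yes. A tetrahedron, however, has five shape parameters and only four corners. A typical first tetrahedron is therefore not fixed, and uniqueness must come from the interaction of several tetrahedra.

Our main results concern nondegenerate facet-connected formations in $\mathbb R^d$, $d\ge 3$. All corners are constrained, except in item 3.

1. One simplex is globally unique exactly when its altitudes are concurrent. One such simplex makes a whole formation globally unique (Theorem III.1).
2. A generic formation is infinitesimally rigid if $n\ge d(d+1)/2-1$ and globally unique if $n\ge d(d+1)/2$. Both conditions are necessary for Henneberg complexes (Theorem IV.1). In $\mathbb R^3$, generic global uniqueness holds exactly when there are at least three tetrahedra.
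3. For a generic strip with $n\ge d(d+1)/2$, a set of $dn-d(d+1)/2$ corners suffices. This is within one of the least possible number (Theorem IV.2). In $\mathbb R^3$ it gives $3n-6$ constraints of one type, compared with $4n-10$ of two types in [1].
4. In $\mathbb R^3$, we list all flexible Henneberg formations. Every other one allows at most eight shapes (Theorem V.1).

Item 1 rests on an extremal property: given the product of the edge lengths at each vertex, the orthocentric simplex has the largest volume. Orthocentric simplices are known to solve other extremal problems, such as maximizing volume for given facet areas; see Gerber [12] and the survey in [13]. When all the products are equal, our inequality follows from the Veljan–Korchmáros inequality [14]. We are not aware of an earlier statement of the general case.

Section II fixes notation. Section III reduces the problem and treats one simplex. Sections IV and V treat generic and non-generic formations. Section VI gives the control law, and Sections VII and VIII contain examples and conclusions.

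## II. Preliminaries and motivation

### A. Formation complex and notations

Throughout, $d\ge3$. A *complex* $\mathcal K$ is a nonempty family of $(d+1)$-subsets, called *cells*, covering $\mathcal V=\{1,\dots,n\}$. The $d$-subsets of cells are *facets*, and their 2-subsets are *edges*. Two cells are *adjacent* if they share a facet. The complex is *facet-connected* if any two cells are joined by a chain of adjacent cells.

A *Henneberg complex* is grown from one cell by repeatedly adding a new vertex $x$ and a cell $F\cup\{x\}$, where $F$ is an existing facet. It has $n-d$ cells. These complexes underlie the construction in [1, Sec. V].

A formation $p=(p_1,\dots,p_n)\in\mathbb R^{dn}$ is *nondegenerate* if every cell is affinely independent. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$. A *corner* is a pair $(\sigma,i)$ with $i\in\sigma\in\mathcal K$. Its signed constraint is

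$$
\bar V_{\sigma,i}(p)=\det\left[\frac{p_j-p_i}{\|p_j-p_i\|}\right]_{j\in\sigma\setminus i},
$$

with the columns in a fixed order. Unless stated otherwise, every corner is constrained.

A *shape* is a formation up to translation, rotation and positive scaling. A formation is *equivalent* to $p$ if it has the same constraint values; it need not be generic. We call $p$ *globally unique* if all equivalent formations have its shape. Put

$$
r=\binom d2-1,\qquad N=dn-\binom{d+1}2-1=d(n-d)+r .
$$

Thus $N$ is the number of shape parameters. Let $R(p)$ be the Jacobian of the constraints. We call $p$ *infinitesimally rigid* if $\ker R(p)$ contains only the trivial motions, which are generated by translations, rotations and scaling. Equivalently, $\operatorname{rank}R(p)=N$. For $d=3$, this is the IRAS property of [1] with an empty angle set.

Write $D_{ij}=\|p_i-p_j\|^2$, and let $D_\sigma$ collect these numbers over a cell. The Gram matrix of the edge vectors at a vertex depends linearly on $D_\sigma$. Its determinant $\Delta(D_\sigma)$ equals $(d!\operatorname{vol}\sigma)^2$. Nondegenerate simplices correspond to the open convex cone $\mathcal D$ on which this matrix is positive definite. We have

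$$
\bar V_{\sigma,i}^{\,2}=\frac{\Delta(D_\sigma)}{\pi_i(D_\sigma)}\le 1,\qquad
\pi_i(D_\sigma)=\prod_{j\in\sigma\setminus i}D_{ij}. \tag{1}
$$

We write $\pi=(\pi_i)_{i\in\sigma}$. For edge weights $w$, we define $D^w_{ij}=e^{w_{ij}}D_{ij}$.

### B. The ambiguity of a single tetrahedron

For $a,b,c>0$, consider the tetrahedron with vertices $(a,b,c)$, $(a,-b,-c)$, $(-a,b,-c)$, $(-a,-b,c)$. The signs of its constraints do not depend on $a,b,c$, and at each corner

$$
|\bar V|=\frac{2abc}{\sqrt{(a^2+b^2)(b^2+c^2)(c^2+a^2)}}. \tag{2}
$$

The choices $(1,1,2)$ and $(1,2,2)$ both give $2\sqrt2/5$, although the tetrahedra are not similar.

The idea of this paper is that such freedom does not accumulate. Adjacent cells must deform together. Each new cell therefore adds an equation without adding an unknown.

## III. Rigidity theory with signed constraints only

### A. Reduction to at most $r$ unknowns

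Define

$$
W=\Big\{w:\ \sum_{j\in\sigma\setminus i}w_{ij}=0\ \text{ for every corner }(\sigma,i)\Big\},\qquad
\ell_\sigma(w)=\frac{d}{d\epsilon}\Delta(D_\sigma^{\epsilon w})\Big|_{\epsilon=0}.
$$

**Lemma III.1.** *Let $\mathcal K$ be facet-connected and $p$ nondegenerate.*

*(a) A nonzero $w\in W$ is nonconstant on every facet. Moreover $\dim W\le r$, with equality for Henneberg complexes.*

*(b) The shapes equivalent to $p$ map injectively into*
$$
\mathcal Z=\{w\in W:\ D^w_\sigma\in\mathcal D\ \text{ and }\ \Delta(D_\sigma^w)=\Delta(D_\sigma)\ \text{ for all }\sigma\},
$$
*with $p\mapsto0$. For Henneberg complexes this is a bijection.*

*(c) If the forms $\ell_\sigma$ have no common nonzero root in $W$, then $p$ is infinitesimally rigid. For Henneberg complexes the converse holds.*

*Proof.* Suppose that weights on a cell $F\cup\{x\}$ have the same sum $\gamma$ at every vertex. Adding the sums over $F$ and subtracting the sum at $x$ gives the first of the identities

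$$
(d-1)\gamma=2\sum_{\{i,j\}\subset F}w_{ij},\qquad
w_{xi}=\gamma-\sum_{j\in F\setminus i}w_{ij}\quad(i\in F). \tag{3}
$$

The second is the sum at $i$.

(a) Take $\gamma=0$. By (3), $w$ has total zero on each facet, and its values there determine it on every cell containing that facet. By connectivity they determine all of $w$. This proves the first claim and the bound. Conversely, (3) extends any weights of total zero on $F$ to $F\cup\{x\}$ with zero vertex sums. In a Henneberg complex the edges $xi$ are new at each step, so these extensions never conflict.

(b) Let $q$ be equivalent to $p$, and put $w_{ij}=\log(D_{ij}(q)/D_{ij}(p))$. By (1), all vertex sums on $\sigma$ equal $\gamma_\sigma=\log(\Delta(D_\sigma^w)/\Delta(D_\sigma))$. By (3), adjacent cells have the same $\gamma_\sigma$. Hence exactly one scaling of $q$ makes every $\gamma_\sigma$ zero, and then $w\in\mathcal Z$.

Two equivalent formations with the same $w$ are related on each cell by an isometry. It preserves orientation because the signs agree. The isometries of adjacent cells agree on a facet and so coincide. This proves injectivity.

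For a Henneberg complex and $w\in\mathcal Z$, place the vertices one at a time with squared lengths $D^w$, giving each cell its orientation in $p$. By (1), the result is equivalent to $p$.

(c) For $\dot p\in\ker R(p)$, put $w_{ij}=\dot D_{ij}/D_{ij}$. By (1), the vertex sums on $\sigma$ equal $\dot\Delta/\Delta$. By (3), this value is the same for all cells. After subtracting a scaling motion it is zero, so $w\in W$ and all $\ell_\sigma(w)=0$.

If $w=0$, then $\dot p$ is an infinitesimal isometry on each cell. These agree across facets, so $\dot p$ is trivial. In a Henneberg complex, arbitrary rates $\dot D_{ij}$ can be realized vertex by vertex, which gives the converse. ∎

**Remark III.1.** If $W=\{0\}$, every nondegenerate formation is infinitesimally rigid and globally unique. This happens whenever a facet-connected $\mathcal K$ contains all cells on some $d+2$ vertices. Indeed, the cell omitting $k$ shows that $w_{ik}$ is the total weight at $i$ within those vertices. So $w$ is constant there, and Lemma III.1(a) gives $w=0$.

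### B. Orthocentric cells

A simplex is *orthocentric* if its altitudes have a common point. By [13, Theorem 3.1(a)], this holds exactly when, for distinct $i,j,k$, the product $(p_i-p_k)^\top(p_j-p_k)$ depends only on $k$. Equivalently, $D_{ij}=\rho_i+\rho_j$ for some real numbers $\rho_i$.

**Lemma III.2.** *Let $D,D'\in\mathcal D$ satisfy $\pi(D')=\pi(D)$, and let $D$ be orthocentric. Then $\Delta(D')\le\Delta(D)$, with equality only if $D'=D$.*

*Proof.* At most one $\rho_i$ is nonpositive. Label the vertices $0,\dots,d$ so that $\rho_1,\dots,\rho_d>0$. Scale both simplices so that the numbers $\lambda_i=1/\rho_i$, $1\le i\le d$, sum to one. Below, $i$ and $j$ range over the base $\{1,\dots,d\}$.

Write $D'=D^w$ and put

$$
\beta_i=\sum_{j\ne i}w_{ij},\qquad \zeta=\sum_i\lambda_ie^{\beta_i}.
$$

The hypothesis says that $w_{0i}=-\beta_i$ and $\sum_i\beta_i=0$. We show that the squared base volume is multiplied by at most $\zeta$, and the squared height by at most $1/\zeta$.

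*Base.* Realize the base of $D$ by the points $a_i=\mathbf e_i/\sqrt{\lambda_i}$, where the $\mathbf e_i$ are the standard basis vectors. It is orthogonal to the unit vector $\nu=\sum_i\lambda_ia_i$. With $u_{ij}$ the unit vector along $a_i-a_j$,

$$
\sum_{i<j}(\lambda_i+\lambda_j)u_{ij}u_{ij}^\top
=\sum_{i<j}\lambda_i\lambda_j(a_i-a_j)(a_i-a_j)^\top=I-\nu\nu^\top .
$$

Let $A$ be the linear part of the affine map onto the base of $D'$. Put $M=A^\top A$, acting on $\nu^\perp$. Then $u_{ij}^\top Mu_{ij}=e^{w_{ij}}$, and $\det M$ is the ratio of the squared base volumes. Two applications of the concavity of the logarithm give

$$
\log\det M=\sum_{i<j}(\lambda_i+\lambda_j)\,u_{ij}^\top(\log M)u_{ij}
\le\sum_{i<j}(\lambda_i+\lambda_j)w_{ij}
=\sum_i\lambda_i\beta_i\le\log\zeta. \tag{4}
$$

The first inequality is a form of Ball's determinant inequality [15].

*Height.* If $\sum_i\mu_i=1$, the squared distance from vertex $0$ to the base point with barycentric coordinates $\mu$ is

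$$
\sum_i\mu_iD_{0i}-\sum_{i<j}\mu_i\mu_jD_{ij}.
$$

For the orthocentric simplex this equals $\rho_0+\sum_i\rho_i\mu_i^2$. Its minimum is the squared height $h^2=\rho_0+1$.

For $D'$, take $\mu_i=\lambda_ie^{\beta_i}/\zeta$. Then $\sum_i\mu_iD'_{0i}=(\rho_0+d)/\zeta$, and

$$
\sum_{i<j}\mu_i\mu_jD'_{ij}
=\frac1{\zeta^2}\sum_i\lambda_ie^{\beta_i}\sum_{j\ne i}e^{\beta_j+w_{ij}}\ \ge\ \frac{d-1}{\zeta}. \tag{5}
$$

This is the AM–GM inequality, since $\sum_{j\ne i}(\beta_j+w_{ij})=0$. Hence $h'^2\le h^2/\zeta$. Together with (4), this gives $\Delta(D')\le\Delta(D)$.

Equality at the end of (4) makes the $\beta_i$ equal, hence zero. Equality in (5) then gives $w_{ij}=0$. ∎

**Lemma III.3.** *For every $D\in\mathcal D$ there is exactly one orthocentric $O\in\mathcal D$ with $\pi(O)=\pi(D)$.*

*Proof.* The set $\mathcal O$ of orthocentric elements of $\mathcal D$ is open in a linear space of dimension $d+1$. By Lemma III.2, $\pi$ is injective on $\mathcal O$. By invariance of domain, $\pi(\mathcal O)$ is open in $\mathbb R^{d+1}$. Thus $\{D\in\mathcal D:\pi(D)\in\pi(\mathcal O)\}$ is nonempty and open.

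This set is also closed in $\mathcal D$. Let $D^{(k)}\to D\in\mathcal D$ and $\pi(O^{(k)})=\pi(D^{(k)})$ with $O^{(k)}\in\mathcal O$. Then $\Delta(O^{(k)})\ge\Delta(D^{(k)})$ stays away from zero. By Lemma IX.1 in the Appendix, a subsequence of $O^{(k)}$ converges to some $O\in\mathcal O$, and $\pi(O)=\pi(D)$. Since $\mathcal D$ is connected, the lemma follows. ∎

**Theorem III.1.** *A nondegenerate simplex is globally unique if and only if it is orthocentric; otherwise infinitely many shapes are equivalent to it. A nondegenerate facet-connected formation with at least one orthocentric cell is globally unique.*

*Proof.* By Lemma III.2, every $w\in\mathcal Z$ vanishes on an orthocentric cell. Lemma III.1 then gives $w=0$ and global uniqueness.

Now let $D$ be a non-orthocentric simplex, and take $O$ from Lemma III.3. Then $\Delta(O)>\Delta(D)$. By Lemma IX.1, the set

$$
\{D'\in\mathcal D:\ \pi(D')=\pi(D),\ \Delta(D')\ge\Delta(D)\}
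$$

is compact. For each unit vector $w\in W$, the unbounded curve $O^{\epsilon w}$, $\epsilon\ge0$, has a last point in this set. There $\Delta=\Delta(D)$ and $\epsilon>0$. Different $w$ give different equivalent shapes, and $\dim W=r\ge2$. ∎

## IV. Generic formations in $\mathbb R^d$

### A. The exact number of agents

On a cell $\sigma=F\cup\{x\}$, write $D_\sigma=(B,y)$. Here $B$ holds the squared lengths within $F$, and $y_i=D_{xi}$. Fix $o\in F$, and let $G$ be the Gram matrix of $F$ at $o$. A Schur complement gives

$$
\Delta(B,y)=y_o\det G-b^\top\operatorname{adj}(G)\,b,\qquad b_i=\tfrac12(B_{oi}+y_o-y_i),\quad i\in F\setminus o .
$$

As a polynomial in $y$, this has quadratic part $-y^\top Q_By$, where

$$
y^\top Q_By=\tfrac14\sum_{i,j\ne o}\operatorname{adj}(G)_{ij}(y_i-y_o)(y_j-y_o). \tag{6}
$$

If $F$ is nondegenerate, $Q_B$ is positive semidefinite and its kernel is spanned by $\mathbf 1$. Also,

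$$
\Delta(B,y+\theta\mathbf 1)-\Delta(B,y)=\theta\det G\quad\text{for all }\theta. \tag{7}
$$

**Lemma IV.1.** *Let $\sigma=F\cup\{x\}$ be nondegenerate, and let $L\subset\mathbb R$ be a field containing the coordinates of $p_i$ for $i\in F$. Let $w$ be weights on $\sigma$ satisfying one of the following.*

*(a) $w$ is nonconstant, $D_\sigma^w\in\mathcal D$, and $\Delta(D^w_\sigma)=c\,\Delta(D_\sigma)$, where $c$ and all $e^{w_{ij}}$ lie in $L$.*

*(b) $w$ is nonzero, has zero vertex sums and entries in $L$, and $\ell_\sigma(w)=0$.*

*Then the coordinates of $p_x$ are algebraically dependent over $L$.*

*Proof.* In each case the stated equation is a polynomial equation in $y$ over $L$. The map $p_x\mapsto y$ is polynomial over $L$, and its image contains an open set. It therefore suffices to show that the equation is not an identity in $y$.

(a) Suppose it is. Put $B'=B^w$, with Gram matrix $G'$, and $T=\operatorname{diag}(e^{w_{xi}})$. Comparing quadratic parts gives $TQ_{B'}T=cQ_B$. Applying this to $\mathbf 1$ gives $Q_{B'}T\mathbf 1=0$, so $T=\theta I$. Now (6) and (7) give

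$$
\theta^2\operatorname{adj}G'=c\operatorname{adj}G,\qquad \theta\det G'=c\det G .
$$

Hence $G'=\theta G$. So $w$ is constant, a contradiction.

(b) Suppose it is, and put $U=\operatorname{diag}(w_{xi})$. With dots for derivatives in $\epsilon$, we get $\dot Q+UQ_B+Q_BU=0$. Applying this to $\mathbf 1$ gives $Q_BU\mathbf 1=0$. So the $w_{xi}$ are equal, and since they sum to zero they vanish. By (6) and (7), the derivatives of $\operatorname{adj}G$ and $\det G$ vanish too. Thus $\dot G=0$ and $w=0$, a contradiction. ∎

**Theorem IV.1.** *Let $\mathcal K$ be facet-connected and $p$ generic. Then $p$ is infinitesimally rigid if $n-d\ge\dim W$, and globally unique if $n-d>\dim W$. In particular:*

*(a) $p$ is infinitesimally rigid if $n\ge d(d+1)/2-1$;*

*(b) $p$ is globally unique if $n\ge d(d+1)/2$.*

*For every Henneberg complex, the conditions in (a) and (b) are also necessary.*

*Proof. Sufficiency.* List the cells so that each after the first is adjacent to an earlier one. Each brings at most one new vertex. We may thus number the vertices so that every $k>d$ is the largest vertex of some cell.

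Suppose $0\ne w\in\mathcal Z$, and put $t_{ij}=e^{w_{ij}}$. The space $W$ is defined over $\mathbb Q$, so all entries of $w$ are rational combinations of $\dim W$ of them. Hence $\operatorname{trdeg}\mathbb Q(t)\le\dim W$.

Adjoin $p_1,\dots,p_n$ to $\mathbb Q(t)$ in order. By Lemmas III.1(a) and IV.1(a), each $p_k$ with $k>d$ raises the transcendence degree by at most $d-1$. Therefore

$$
dn=\operatorname{trdeg}\mathbb Q(p)\le\operatorname{trdeg}\mathbb Q(t,p)\le\dim W+dn-(n-d). \tag{8}
$$

This is impossible if $n-d>\dim W$.

Next suppose that $0\ne w\in W$ is a root of every $\ell_\sigma$. Scale $w$ so that one of its coordinates in a rational basis of $W$ equals one. Then $\operatorname{trdeg}\mathbb Q(w)\le\dim W-1$. The same count, with Lemma IV.1(b), gives $n-d\le\dim W-1$.

Lemma III.1 now proves the first assertion. Parts (a) and (b) follow because $\dim W\le r$ and $d+r=d(d+1)/2-1$.

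*Necessity.* Fewer than $N$ signed constraints never make a generic formation infinitesimally rigid or globally unique. Indeed, their squares are rational functions over $\mathbb Q$, so their Jacobian has constant rank, less than $N$, near $p$. The level set then has larger dimension than the similarity group. A Henneberg complex has $(d+1)(n-d)$ corners, which is less than $N$ if $n-d<r$.

It remains to exclude global uniqueness when $n-d=r$. We use a parity argument, as in [16], [17]. It rests on a standard fact: for a proper smooth map between boundaryless manifolds of equal dimension, with connected target, the fibers over regular values are finite and their sizes have the same parity.

On the open set $\{w\in W: D_\sigma^w\in\mathcal D\text{ for all }\sigma\}$ of dimension $r$, define

$$
\Phi(w)=\big(\Delta(D^w_\sigma)\big)_{\sigma\in\mathcal K}\in\mathbb R_{>0}^{\,r}.
$$

This map is proper by Lemma IX.1. It is bounded by (1), so some fiber is empty. Hence every regular fiber has even size.

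We showed above that the derivative $(\ell_\sigma)_\sigma$ at $0$ is injective. If $\mathcal Z=\Phi^{-1}(\Phi(0))$ were $\{0\}$, it would be a regular fiber of size one. So $\mathcal Z\ne\{0\}$, and Lemma III.1(b) gives a second shape. ∎

**Corollary IV.1.** *A generic facet-connected formation in $\mathbb R^3$ is infinitesimally rigid if and only if it has at least two cells. It is globally unique if and only if it has at least three.*

*Proof.* Theorem IV.1 covers $n\ge6$ and complexes with one or two cells. Otherwise $n=5$, and $\mathcal K$ contains three cells $abxy$, $abyz$, $abzx$.

Weights on a tetrahedron have zero vertex sums exactly when opposite edges have equal weights and the three values sum to zero. So $w_{ax}=w_{by}=w_{az}=w_{bx}$. Two of the three values on $abxy$ therefore agree, and $\dim W\le1<n-d$. ∎

### B. Discussion on the minimal number of constraints

Most cells need only $d$ constrained corners. Consider the *strip* with cells $\sigma_k=\{k-d,\dots,k\}$ for $d<k\le n$. Constrain all its corners except $(\sigma_k,k-d)$ for $d+r<k<n$. If $n>d+r$, this leaves $d(n-d)+r+1=N+1$ constraints.

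**Theorem IV.2.** *Let $n\ge d(d+1)/2$. With these $dn-d(d+1)/2$ constraints, every generic formation is globally unique and infinitesimally rigid. No set of signed constraints that is smaller by two or more gives either property at a generic formation.*

*Proof.* The last assertion was shown in the proof of Theorem IV.1.

*Global uniqueness.* Let $q$ be equivalent to $p$. Its cells are nondegenerate and oriented as in $p$. Put

$$
t_{ij}=D_{ij}(q)/D_{ij}(p),\qquad F_k=\{k-d+1,\dots,k\}.
$$

Let $L_k$ be the field of real numbers algebraic over $\mathbb Q(p_1,\dots,p_k)$. The first $r$ cells are fully constrained; scale $q$ as in Lemma III.1(b) for those cells. We prove two statements by induction for $d+r\le k<n$:

- (i) $t_{ij}\in L_k$ for all edges within $\{1,\dots,k\}$;
- (ii) if $t$ is constant on $F_k$, then it is constant on all those edges.

For $k=d+r$, statement (ii) follows from Lemma III.1(a). Statement (i) is trivial if $t=\mathbf 1$ on those edges. Otherwise (8), applied to the first $r$ cells, holds with equality throughout, which gives (i).

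For the inductive step, put $a=k-d$ and $c=\Delta(D_{\sigma_k}(q))/\Delta(D_{\sigma_k}(p))$. For $i\in F_{k-1}\setminus a$, put $\tau_i=\prod_{j\in F_{k-1}\setminus i}t_{ij}\in L_{k-1}$. The $d$ constrained corners give

$$
t_{ki}=c/\tau_i\quad(i\ne a),\qquad t_{ka}=c^{2-d}\prod_{i\ne a}\tau_i . \tag{9}
$$

Substitute (9) into $\Delta(D_{\sigma_k}(q))-c\,\Delta(D_{\sigma_k}(p))=0$. The result is a Laurent polynomial equation for $c$ over $L_k$. Its $c^2$ coefficient is $-\eta^\top Q_{B'}\eta$, where $B'$ describes $F_{k-1}$ in $q$, $\eta_a=0$, and $\eta_i=D_{ki}(p)/\tau_i>0$ otherwise. This coefficient is nonzero because $\eta$ is nonconstant. Hence $c\in L_k$, which proves (i).

Suppose now that $t=\theta$ on $F_k$. Since $d\ge3$, the facets $F_k$ and $F_{k-1}$ share an edge, so $\theta\in L_{k-1}$. The constrained corners give $t_{ai}=c/\theta^{d-1}$ for all $i\in F_k$. Taking $i=k-1$ shows that $c$ lies in $L_{k-1}$, and hence so does every $t_{ij}$ on $\sigma_k$. The coordinates of $p_k$ are independent over $L_{k-1}$. By Lemma IV.1(a), $t$ is constant on $\sigma_k$, and (ii) follows from its predecessor.

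The last cell is fully constrained. By (3) and (i), its ratios $t_{ij}$ and its value of $c$ lie in $L_{n-1}$. By Lemma IV.1(a), $t$ is constant on $\sigma_n$, and by (ii) it is constant everywhere. As in Lemma III.1(b), $q$ has the shape of $p$.

*Infinitesimal rigidity.* Take a motion in the kernel. By Theorem IV.1(a), after subtracting a trivial motion the first $d+r$ agents are at rest. Suppose agents $1,\dots,k-1$ are at rest. On $\sigma_k$, put $a=k-d$, $y_i=D_{ki}$ and $\gamma=\dot\Delta/\Delta$. The constraints give $\dot y_i=\gamma y_i$ for $i\ne a$, and $\dot y_a=(2-d)\gamma y_a$. Thus

$$
\gamma\Big[\sum_{i\ne a}y_i\frac{\partial\Delta}{\partial y_i}+(2-d)\,y_a\frac{\partial\Delta}{\partial y_a}-\Delta\Big]=0 .
$$

On $y_a=0$, the bracket has the nonzero quadratic part $-y^\top Q_By$. It is therefore a nonzero polynomial and does not vanish at a generic $p$. So $\gamma=0$, and agent $k$ is at rest. ∎

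## V. Non-generic formations in $\mathbb R^3$

Target formations are often symmetric, so we now drop genericity and take $d=3$. Label the three pairs of opposite edges of a cell $\sigma$ by $1,2,3$. Let $P_j$ and $S_j$ be the product and the sum of the two squared lengths in pair $j$. Let $H$ be the sum, over the four faces, of the product of the three squared side lengths. Expanding the Gram determinant gives

$$
4\Delta=\sum_jP_j(S_1+S_2+S_3-2S_j)-H .
$$

Let $t\circ D_\sigma$ be obtained by multiplying the squared lengths in pair $j$ by $t_j$. On $\sigma$, an element of $W$ acts in this way, with $t_1t_2t_3=1$. The equation defining $\mathcal Z$ has the homogeneous form $C_\sigma(t)=0$, where

$$
\begin{aligned}
C_\sigma(t)&=4\Delta(t\circ D_\sigma)-4\Delta(D_\sigma)\,t_1t_2t_3\\
&=\sum_jP_jt_j^2\Big(\sum_kS_kt_k-2S_jt_j\Big)-\big(H+4\Delta(D_\sigma)\big)t_1t_2t_3 .
\end{aligned} \tag{10}
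$$

By homogeneity we may work in the plane $t_1+t_2+t_3=3$. In that plane, put

$$
U_\sigma=\{t:t\circ D_\sigma\in\mathcal D\},\qquad \Gamma_\sigma=\{t\in U_\sigma:C_\sigma(t)=0\}.
$$

**Lemma V.1.** *If $\sigma$ is nondegenerate and not orthocentric, then $\Gamma_\sigma$ is a smooth simple closed curve. It is the connected component through $\mathbf 1$ of the real curve $C_\sigma=0$.*

*Proof.* The set $U_\sigma$ is bounded, open and convex. By Lemma IX.1, $\Delta(t\circ D_\sigma)/(t_1t_2t_3)$ tends to zero at its boundary. Hence $C_\sigma<0$ at the points of $U_\sigma$ near the boundary. By Lemmas III.2 and III.3, $C_\sigma(t^*)>0$ for some $t^*\in U_\sigma$.

On a chord through $t^*$, each side therefore contains an odd number of zeros, counted with multiplicity. The degree is at most three, so each side contains exactly one zero, and it is simple. Thus $\Gamma_\sigma$ is a smooth radial graph around $t^*$. It is compact, connected, and open in the real curve, so it is a component. ∎

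Consider adjacent cells $\{1,2,3,x\}$ and $\{1,2,3,x'\}$, and put

$$
a=(D_{23},D_{13},D_{12}),\qquad y=(D_{x1},D_{x2},D_{x3}),\qquad y'=(D_{x'1},D_{x'2},D_{x'3}).
$$

We call the cells *matched* if $y'=y$, or if both $y$ and $y'$ are proportional to $a$. In the first case, the two apexes coincide or are mirror images in the common face.

**Theorem V.1.** *Let $p$ be a nondegenerate facet-connected formation in $\mathbb R^3$.*

*(a) If some pair of adjacent cells is unmatched, then at most eight shapes, including that of $p$, are equivalent to $p$.*

*(b) If $\mathcal K$ is a Henneberg complex, all adjacent pairs are matched, and no cell is orthocentric, then the equivalent shapes form a closed curve through that of $p$.*

*Consequently, a nondegenerate Henneberg formation deforms continuously exactly in case (b). In every other case it allows at most eight shapes.*

*Proof.* Label two adjacent cells consistently along their common face. We first show that their cubics are proportional exactly when the cells are matched.

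In (10), the coefficient of $t_j^2t_k$ is $P_jS_k$ for $j\ne k$, and $-P_jS_j$ for $j=k$. The remaining coefficient is fixed by $C_\sigma(\mathbf 1)=0$. So the cubics are proportional exactly when their vectors $P$ are proportional and their vectors $S$ are proportional. This means that

$$
y'=\lambda y,\qquad a+y'=\mu(a+y)
$$

for some $\lambda,\mu>0$. Then $(1-\mu)a=(\mu-\lambda)y$. Either $\lambda=\mu=1$, or $y$ and $y'$ are proportional to $a$. The converse is immediate.

(a) By Theorem III.1, we may assume that no cell is orthocentric. Let $\sigma,\sigma'$ be unmatched. An element of $W$ is determined by its values on their common face. By Lemma III.1, the equivalent shapes therefore inject into $\Gamma_\sigma\cap\Gamma_{\sigma'}$.

The two cubics are not proportional, and they are irreducible by Lemma IX.2. By Bézout's theorem they have at most nine common points, and if there are nine, all are transversal. Two smooth closed plane curves that meet transversally have an even number of common points. Hence $|\Gamma_\sigma\cap\Gamma_{\sigma'}|\le8$.

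(b) Along the Henneberg construction, give each new edge the label of the edge opposite to it in the new cell. All cells are then labeled consistently, and all cubics are proportional. By Lemma V.1, all the curves $\Gamma_\sigma$ coincide. Lemma III.1(b) identifies this curve with the set of equivalent shapes, and the reconstruction given there is continuous.

The final assertion follows from (a), (b) and Theorem III.1. ∎

For comparison, the edge lengths of a generic Henneberg formation in $\mathbb R^3$ allow $2^{n-3}$ shapes, one for each choice of cell orientations.

## VI. Formation shape control with signed constraints only

Let $p^*$ be a nondegenerate facet-connected target. Let $e(p)$ collect the errors $\bar V_{\sigma,i}(p)-\bar V_{\sigma,i}(p^*)$ over all corners. We use the gradient law of [1, Sec. VI] with its angle terms removed:

$$
\dot p=-R(p)^\top e(p). \tag{11}
$$

Each agent needs the relative positions of the agents with which it shares a cell. Local exponential stability under infinitesimal rigidity is stated in [1, Theorem VI.2]. Our results give conditions that can be checked from the initial error alone. Put $\delta=\min_{\sigma,i}|\bar V_{\sigma,i}(p^*)|$.

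**Theorem VI.1.** *If $\|e(p(0))\|<\delta$, the solution of (11) exists for all positive time and stays in a compact set of nondegenerate formations.*

*Suppose also that $p^*$ is infinitesimally rigid and globally unique, as holds when it is generic and $n\ge d(d+1)/2$. Then there is $\varepsilon>0$ such that $\|e(p(0))\|<\varepsilon$ implies exponential convergence to a formation with the shape of $p^*$.*

*Proof.* Translations and scaling lie in $\ker R(p)$, so the centroid and $\|p\|$ are conserved. After translating, and rescaling space and time, we may assume that the centroid is zero and $\|p\|=1$.

For $0\le\eta<\delta$, let $\Omega_\eta$ be the set of such formations with $\|e\|\le\eta$. There, every $|\bar V_{\sigma,i}|\ge\delta-\eta$. By Lemma IX.1 and connectivity, all edge lengths have bounded ratios, so they are bounded away from zero. Hence $\Omega_\eta$ is compact. It is forward invariant because $\phi=\frac12\|e\|^2$ does not increase. This proves the first claim.

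By global uniqueness, $\Omega_0$ consists of formations with the target shape. By compactness, any neighborhood of $\Omega_0$ contains $\Omega_\eta$ for small $\eta$. Near $\Omega_0$, write $p=\bar p+v$, where $\bar p$ is a nearest formation with the target shape. Infinitesimal rigidity gives $v\perp\ker R(\bar p)$. Moreover,

$$
\nabla\phi=R(\bar p)^\top R(\bar p)v+O(\|v\|^2),\qquad \phi=O(\|v\|^2).
$$

So $\dot\phi=-\|\nabla\phi\|^2\le-\alpha\phi$ on some $\Omega_\varepsilon$, with $\alpha>0$. Thus $e$ and $\dot p$ decay exponentially, and $p$ converges exponentially to a point of $\Omega_0$. ∎

## VII. Examples

The three-dimensional simulation in [1] specifies two regular tetrahedra on a common face by nine distances and two signed volumes. A regular tetrahedron is orthocentric. By Theorem III.1, the eight corner constraints alone determine this shape. The formation is not infinitesimally rigid, since Lemma III.2 makes both forms $\ell_\sigma$ vanish on $W$. After an arbitrarily small generic perturbation, Corollary IV.1 reverses both properties: the formation becomes infinitesimally rigid and acquires a second shape.

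Next, start from the non-orthocentric tetrahedron in (2) with $(a,b,c)=(1,1,2)$. Grow a strip by repeatedly reflecting the latest cell in a face. All adjacent cells are matched. By Theorem V.1(b), the strip deforms continuously for every $n$, although it has $4n-12$ constraints on $3n-7$ shape parameters. For $n\ge6$, every generic perturbation of it is globally unique.

## VIII. Conclusions

Normalized signed volumes can specify a formation without distances or angles. On a nondegenerate facet-connected formation with all corners constrained, the ambiguity involves at most $\binom d2-1$ parameters, regardless of the number of agents. One orthocentric cell removes it. So does generic position with at least $d(d+1)/2$ agents, and that number is exact for Henneberg complexes.

We have not determined whether the bound of eight in Theorem V.1 is attained. We also leave open whether some fixed set of exactly $N$ corners can make every generic formation globally unique.

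## IX. Appendix

**Lemma IX.1 (Compactness).** *If all corners of a simplex satisfy $|\bar V|\ge\delta>0$, then any two edge lengths have ratio at most $\delta^{-2}$. For compact $K\subset\mathbb R^{d+1}_{>0}$ and $\varepsilon>0$, the set $\{D\in\mathcal D:\pi(D)\in K,\ \Delta(D)\ge\varepsilon\}$ is compact.*

*Proof.* A determinant of unit vectors is at most, in absolute value, the area spanned by any two of them. So the angle $\theta$ at $j$ between edges $ji$ and $jk$ has $\sin\theta\ge\delta$. Hence

$$
\|p_i-p_k\|\ge\|p_i-p_j\|\sin\theta\ge\delta\|p_i-p_j\|.
$$

Any two edges either meet or both meet a third. This proves the first claim.

By (1), the first claim applies uniformly on the stated set. Since $\pi(D)$ is bounded, the set is bounded. A limit point has a positive semidefinite Gram matrix with determinant at least $\varepsilon$, so it belongs to the set. ∎

**Lemma IX.2 (Irreducibility).** *For a nondegenerate tetrahedron, the cubic (10) is irreducible over $\mathbb C$.*

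*Proof.* Put $X_j=\sqrt{P_j}\,t_j$, $s_j=S_j/\sqrt{P_j}$, $s=s_1+s_2+s_3$ and $\kappa=(H+4\Delta)/\sqrt{P_1P_2P_3}$. The cubic becomes

$$
C=\sum_js_jX_j\big(X_1^2+X_2^2+X_3^2-2X_j^2\big)-\kappa X_1X_2X_3 .
$$

Number the vertices $0,\dots,3$ so that pair $j$ contains the edge $0j$. Let $u_i$ be the product of the side lengths of the face opposite $i$, divided by $(P_1P_2P_3)^{1/4}$. Then $\kappa>\sum_iu_i^2$ and $s_1=u_0u_1+u_2u_3$, with similar formulas for $s_2$ and $s_3$. Expanding $(u_0+u_1-u_2-u_3)^2\ge0$ and its analogues gives

$$
\kappa>2(s-2s_j),\qquad j=1,2,3. \tag{12}
$$

A reducible cubic has a linear factor $\sum_jc_jX_j$. All $c_j$ are nonzero, since each $X_j^3$ occurs in $C$. On $X_1=0$ we have

$$
C=(X_2^2-X_3^2)(s_3X_3-s_2X_2).
$$

Hence $c_2/c_3\in\{1,-1,-s_2/s_3\}$, and similarly for $c_3/c_1$ and $c_1/c_2$. These three ratios have product one. The number of them different from $\pm1$ cannot be one, by absolute values, or three, by signs.

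If that number is zero, we may take all $c_j=\pm1$. On the line, $X_2^2+X_3^2-X_1^2=-2c_2c_3X_2X_3$, and cyclically. So

$$
\kappa=-2(s_1c_2c_3+s_2c_3c_1+s_3c_1c_2).
$$

This equals $-2s$ or some $2(s-2s_j)$, contradicting $\kappa>0$ or (12).

If that number is two, then after relabeling $c=(-s_1,s_2,s_3)$ and $s_2=s_3$. On this line, $C=(2s_1-\kappa)X_1X_2X_3$. So $\kappa=2s_1=2(s-2s_2)$, again contradicting (12). ∎
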